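\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Price of Picking your Neighbor: Local Gauss-Southwell Rule\\ Can Be Nearly $\sqrt n$ Times Slower on I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous decentralized optimization, an activated node may contact a random neighbor, or it may apply the local Gauss-Southwell (GS) rule and contact the neighbor with the largest dual gradient. Existing analyses compare the two choices over one iteration or from a worst-case initial point, and they favor the GS rule. We show that this comparison can be reversed, by a polynomial factor, when $n$ nodes estimate a scalar mean from one i.i.d.\ sample each. For a fixed skewed two-point distribution and any constant $\kappa\ge3$, we construct graphs on which uniform selection comes within a factor $\kappa$ of the mean squared error of the sample mean in $O(n\log n/\eta)$ iterations, whereas the GS rule needs $\Omega(n^{3/2}/\eta)$. This holds for every fixed stepsize $\eta\in(0,1/2]$. The cause is a selection bias: the rule routes outliers to one side of a bottleneck and typical values to the other. We also show that the exponent of this slowdown is optimal. On every connected graph and for every bounded distribution, if uniform selection reaches error $O(1/n)$ in $K\ge n/\eta$ iterations, then the GS rule reaches error $O(1/n)$ in $n^{1/2+\epsilon}K$ iterations, with a larger constant that depends on $\epsilon>0$.
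\end{abstract}

\section{Introduction}

Sensor networks and distributed learning systems often hold data that come from a common source, and their nodes cooperate in order to estimate that source better than any of them could alone. The usual model is a connected graph with $n$ nodes that exchange values with their neighbors to solve
\begin{equation}\label{eq:problem}
\underset{\theta}{\text{minimize}}\quad\sum_{i=1}^n f_i(\theta),
\end{equation}
where $f_i$ encodes the data of node $i$.

Costantini, Liakopoulos, Mertikopoulos and Spyropoulos \cite{pick,setwise} solve \eqref{eq:problem} by \emph{set-wise coordinate descent} (CD) on the dual problem. A random node activates and updates the dual variable of one of its edges. The edge is either sampled uniformly (SU-CD) or chosen by the Gauss-Southwell rule (SGS-CD). Their linear rate for SGS-CD is at least that of SU-CD, and can exceed it by a factor of the order of the maximum degree $N_{\max}$.

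These rates hold for arbitrary local functions. When the data are i.i.d., it is enough to optimize down to the statistical error, and SU-CD may get there much sooner than its linear rate suggests. For example, two large communities joined by a few links have nearly equal sample means, so the bottleneck between them hardly matters. One would like to extend the comparison of \cite{pick} to this situation, and so we ask: \emph{on i.i.d.\ data, does the greedy rule reach statistical accuracy at least as fast as the uniform one?}

The answer is no, already for $f_i(\theta)=\frac12(\theta-a_i)^2$. Both algorithms preserve the network average. However, SGS-CD decides where to send a value after looking at it, so it can create an imbalance between two communities that had none. It must then remove that imbalance through the bottleneck.

Quantifying this effect raises three difficulties:
(i) the iterates are nonlinear in the data, so the spectrum of the graph does not determine their error;
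(ii) a lower bound must show that the bias of the first iterations is not undone by the later ones; and
(iii) an upper bound must control graphs with nested bottlenecks, where the imbalance across one may feed the next.

Our results concern scalar mean estimation with any fixed stepsize $\eta\in(0,1/2]$. This range includes the stepsize of \cite{pick} and exact pairwise averaging. They are the following:
\begin{itemize}
\item We construct a two-point distribution and graphs with $N_{\max}=\Theta(n)$ on which SGS-CD needs $\Omega(\sqrt n/\log n)$ times as many iterations as SU-CD to come within a given constant factor $\kappa\ge3$ of the error of the sample mean (Theorem~\ref{th:lower}).
\item We prove that on every connected graph, for bounded i.i.d.\ data, the slowdown in reaching error of order $1/n$ is at most $n^{1/2+\epsilon}$, for any $\epsilon>0$. Here SU-CD is charged at least $n/\eta$ iterations, and SGS-CD is allowed a larger constant in the error (Theorem~\ref{th:upper}).
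\end{itemize}

\section{Related work}

For averaging with $\eta=1/2$, SU-CD is randomized gossip \cite{boyd}, and SGS-CD is the greedy gossip with eavesdropping of \"Ustebay, Oreshkin, Coates and Rabbat \cite{gge}. Theorem~2 of \cite{gge} gives an error bound for greedy gossip that never exceeds the standard bound for randomized gossip, and this is read there as indicating that greedy gossip is always faster. The analyses of the GS rule in \cite{nutini,pick,setwise} and of max-dissent methods in \cite{verma} also rest on the progress made in one iteration. Our example contradicts none of these bounds. It shows that the actual errors can be ordered the other way.

The benefit of i.i.d.\ data is well understood for \emph{linear} gossip. Berthier, Bach and Gaillard \cite{berthier} obtain rates governed by the spectral dimension instead of the spectral gap. Elboim, Peres and Peretz \cite{epp} show that edge averaging with bounded i.i.d.\ opinions reaches any fixed accuracy in polylogarithmic time on every graph. In both works the averaging weights are independent of the data. We know of no earlier separation in favor of uniform selection on i.i.d.\ data, and of no upper bound on such a separation. Greedy methods are known to have suboptimal sublinear rates for specially designed dictionaries \cite{ks}, but those constructions involve neither graphs nor random data.

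Our upper bound borrows two ideas. The first is the approximation of slowly varying vectors by step functions, from the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{kllot}. The second is a union bound for products of projections due to Gao \cite{gao}. We prove the versions that we need. The form $D_G$ below is the one that defines the constant $\lambda_\infty$ of Bobkov, Houdr\'e and Tetali \cite{bht}.

\section{Dual formulation and statistical model}

The graph is connected and has $n\ge2$ nodes and incidence matrix $A$. Node $i$ has neighbor set $\mathcal N_i$, degree $N_i$ and local function $f_i(\theta)=\frac12(\theta-a_i)^2$. The $a_i$ are i.i.d.\ with variance $\sigma^2>0$. The algorithms commute with shifting and scaling the data, so we assume $\E a_i=0$ and $|a_i|\le1$. Unlabeled norms are Euclidean.

The dual objective of \cite{pick} is
\[
F(\lambda)=\sum_i f_i^*\big((A\lambda)_i\big)=\tfrac12\norm{a+A\lambda}^2-\tfrac12\norm a^2,
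\]
and the nodes' estimates are $x=a+A\lambda$. We start from $\lambda^0=0$, so $x^0=a$. A coordinate step on edge $(i,j)$ is the \emph{exchange}
\begin{equation}\label{eq:update}
x_i\gets x_i-\eta(x_i-x_j),\qquad x_j\gets x_j+\eta(x_i-x_j),
\end{equation}
with both right-hand sides evaluated before the step. It moves the amount $\eta|x_i-x_j|$ from the higher node to the lower one. The \emph{mass} of a set of nodes is the sum of its values.

We allow any $\eta\in(0,1/2]$, possibly depending on $n$. The choice in \cite{pick} is $\eta=1/L$, where $L\ge2$ is the largest eigenvalue of $A^TA$.

\begin{definition}[\textit{\textbf{SU-CD and SGS-CD}}]
At iteration $k$, a node $i=i_k$ is activated uniformly and independently of the past, and performs \eqref{eq:update} with a neighbor $j$. In SU-CD, $j$ is uniform in $\mathcal N_i$. In SGS-CD, $j$ attains
\[
g_i(x)=\max_{j\in\mathcal N_i}|x_i-x_j|.
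\]
Ties may be broken by any rule that does not see future activations.
\end{definition}

One iteration lasts $\Delta=\eta/n$ units of time, and $x(t)$ is the iterate at time $t$. Ratios of times are thus ratios of iteration counts. All times are rounded up to multiples of $\Delta$. We write $y'$ for $(y(t+\Delta)-y(t))/\Delta$, and $\int_s^t y$ for $\Delta$ times the sum of $y$ over the iterations in $[s,t)$. If $y'\le-\gamma y+c+f$, with $0<\gamma\le1$ and $y,c,f\ge0$, then
\begin{equation}\label{eq:gronwall}
y(t)\le e^{-\gamma(t-s)}y(s)+c/\gamma+\int_s^t f .
\end{equation}

The \emph{risk} is $R(t)=\frac1n\E\norm{x(t)}^2$, written $R_U$ for SU-CD and $R_G$ for SGS-CD. The sample mean has risk $\sigma^2/n$, and the expected dual suboptimality equals $(nR(t)-\sigma^2)/2$. Define
\[
D_U(x)=\sum_i\frac1{N_i}\sum_{j\in\mathcal N_i}(x_i-x_j)^2,
\qquad
D_G(x)=\sum_i g_i(x)^2\ \ge\ D_U(x).
\]
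An exchange keeps all values in the range of the data. It lowers $\norm x^2$ by $2\eta(1-\eta)(x_i-x_j)^2\ge\eta(x_i-x_j)^2$. Hence
\begin{equation}\label{eq:progress}
(\E\norm x^2)'\le-\E D_U\ \text{ for SU-CD},\qquad
(\E\norm x^2)'\le-\E D_G\ \text{ for SGS-CD}.
\end{equation}

The next lemma is used whenever we bound the total amount moved by a class of exchanges.

\begin{lemma}\label{lem:sums}
Let $U$ be a set of nodes, and let $y_i\ge0$ be functions of the current iterate. The sum $\Sigma=\sum_k\eta\, y_{i_k}\one\{i_k\in U\}$ over a fixed time interval satisfies
\[
\E\Sigma=\int\E\sum_{i\in U}y_i,\qquad
\norm\Sigma_{L^2}\le\int\Big\lVert\sum_{i\in U}y_i\Big\rVert_{L^2}+\Big(\int\E\sum_{i\in U}y_i^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Given the past, each term has mean $\Delta\sum_Uy_i$ and second moment $\eta\Delta\sum_Uy_i^2$. Apply Minkowski's inequality to the conditional means and orthogonality to the martingale differences.
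\end{proof}

\section{Set-wise Coordinate Descent on I.I.D.\ Data}

We first construct graphs on which SGS-CD is slow, and then bound its slowdown on all graphs. The source of the slowdown is already visible in a single iteration.

\begin{remark}
Let the data be centered Bernoulli$(p)$ variables, and let the first activated node have two neighbors. Under SU-CD its expected value does not change. Under SGS-CD it moves whenever some neighbor disagrees with it, so its expected value changes by
\[
\eta\big[(1-p)(2p-p^2)-p(1-p^2)\big]=\eta\,p(1-p)(1-2p).
\]
\end{remark}

\subsection{Lower bound: a network that sorts the data}

\begin{definition}[\textit{\textbf{Graph $\mathcal G_{n,b}$}}]
Fix an integer $w$ and let $m=w^{20}$. Nodes 1 and 2 are the \emph{hubs}. A \emph{gadget} consists of
\begin{itemize}
\item $w^4$ \emph{small stars}, the $j$-th having a center $c_j$ and $m-1$ leaves;
\item for each $j$, $w^4$ \emph{relays}, each adjacent to $c_j$ and to hub 2;
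\item $w^6$ \emph{scouts}, each adjacent to all the centers of the gadget and to hub 1.
\end{itemize}
The graph contains $b$ disjoint gadgets, where $\sqrt n\le b\le n^{9/10}$. All remaining nodes are leaves, divided as evenly as possible between the hubs. With $p=w^{-24}/100$, we let $a_i=1-p$ with probability $p$ (an \emph{outlier}), and $a_i=-p$ otherwise.
\end{definition}

The idea is as follows. When all the small stars are slightly negative, the $w^8$ relays outnumber the scouts, and the deficit goes to hub 2. When one star contains an outlier, all $w^6$ scouts turn to it. They outnumber its $w^4$ relays, and the surplus goes to hub 1. Each gadget therefore gives a positive expected mass to hub 1.

Throughout this subsection, $w$ is a sufficiently large absolute constant and $n$ is sufficiently large given $w$. The constants $C$ and those in $O(\cdot)$ do not depend on $w,n,b,\eta$. Constants $C_w,c_w>0$ may depend on $w$. The lemmas concern SGS-CD. We use $\beta=b/n$, $\zeta=n^{-1/20}$, and the times
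\[
t_0=w,\qquad t_1=w^{15},\qquad t_2=w^{17},\qquad t_3=\log^2n .
\]
A gadget has $\nu\le2w^{24}$ nodes, so $\nu p\le0.02$. At most $2w^8$ nodes can initiate an exchange between a given gadget and the hubs. Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[h]
\centering
\caption{Definitions for the hubs and for one fixed gadget}\label{tab:notation}
\begin{tabular}{|ll|}\hline
$n_h$ & Size of the \emph{large star} formed by hub $h$ and its leaves; $n_h\ge n/3$\\
$\mu_h,\ e_h,\ v_h$ & Averages of $x_i$, $x_i^2$ and $(x_i-x_h)^2$ over that star\\
$H$ & $x_1^2+x_2^2$\\
$X,\ Y,\ D$ & Sums of $|x_i|$, $x_i^2$ and $g_i^2$ over the gadget\\
$M_j$ & Mass of the $j$-th small star\\
$\rho$ & $\sqrt H+\max_j|x_{c_j}-M_j/m|$\\ \hline
\end{tabular}
\end{table}

We start by showing that the hubs stay close to the true mean.

\begin{lemma}\label{lem:hubs}
For $s\le t_3$ we have $\int_s^{t_3}\E H\le4pe^{-s}+\zeta$. Moreover, $\int_0^{t_3}(\E H)^{1/2}\le C\sqrt p$.
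\end{lemma}
\begin{proof}
An exchange between hub $h$ and a gadget changes $n_h\mu_h$ by at most $\eta$ and raises $n_he_h$ by at most $\eta$. At most $2bw^8$ nodes initiate such exchanges. Lemma~\ref{lem:sums} gives $\E\mu_h^2\le C_w(1/n+\beta^2t_3^2)\le\beta$ up to time $t_3$.

A leaf has only one neighbor, and $v_h=e_h-\mu_h^2+(x_h-\mu_h)^2$. Therefore
\[
(\E e_h)'\le-\E v_h+C_w\beta\le-\E e_h+C_w\beta .
\]
The second bound and \eqref{eq:gronwall} give $\E e_h(s)\le pe^{-s}+C_w\beta$. The first then gives $\int_s^{t_3}\E v_h\le pe^{-s}+C_w\beta t_3$. Since $x_h^2\le2v_h+2\mu_h^2$ and $\beta\le n^{-1/10}$, the first claim follows. The second follows from it by Cauchy-Schwarz on intervals of unit length.
\end{proof}

Next we show that the small stars are internally mixed after time $t_0$, and that the gadget is essentially empty after time $t_2$.

\begin{lemma}\label{lem:energy}
Every gadget satisfies:
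\begin{enumerate}
\item[(a)] $\E X(t)^2\le C$ for $t\le t_3$, \ $\int_0^{t_3}\E D\le C$, \ and $\int_0^{t_3}(\E D)^{1/2}\le C_w$;
\item[(b)] $\E\sup_{[t_0,t_3]}Y\le C/m$, \ $\int_{t_0}^{t_3}\E D\le C/m$, \ and $\int_{t_0}^{t_3}\E\rho^2\le C/m^2$;
\item[(c)] $\int_{t_2}^{t_3}(\E D)^{1/2}\le w^{-9}$.
\end{enumerate}
\end{lemma}
\begin{proof}
$X(0)$ is at most the number of outliers plus $\nu p$, so $\E X(0)^2\le C$. The sum $X$ increases only in exchanges with a hub, and then by at most $\eta\sqrt H$. Lemmas~\ref{lem:sums} and~\ref{lem:hubs} give $\norm{X(t)}_{L^2}\le C+Cw^8\sqrt p\le C$.

An exchange between a gadget node $i$ and hub $h$ changes $Y$ by
\[
\eta x_h^2-\eta x_i^2-\eta(1-\eta)(x_i-x_h)^2\le\eta H-\tfrac\eta2(x_i-x_h)^2 .
\]
An internal exchange initiated by $i$ lowers $Y$ by at least $\eta g_i^2$. Thus
\begin{equation}\label{eq:Y}
(\E Y)'\le-\tfrac12\E D+2w^8\,\E H .
\end{equation}
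In particular, $\E Y\le1$ up to time $t_3$, and
\begin{equation}\label{eq:tail}
\int_t^{t_3}\E D\le2\,\E Y(t)+4w^8(4pe^{-t}+\zeta)\le C .
\end{equation}

We now bound $Y$ in two ways. Assign each non-center node $i$ of the gadget to an adjacent center $c$, so that $x_i^2\le2g_i^2+2x_c^2$. Each center receives fewer than $2m$ nodes, so
\[
Y\le2D+4m\sum_jx_{c_j}^2 .
\]
Cauchy-Schwarz over the leaves gives
\begin{equation}\label{eq:centers}
\sum_j(x_{c_j}-M_j/m)^2\le D/m .
\end{equation}
Also, $x_{c_j}^2\le8g_v^2+2H$ for each of the $w^4$ relays $v$ of star $j$. These two estimates yield, respectively,
\begin{equation}\label{eq:poincare}
Y\le10D+8X^2/m
\qquad\text{and}\qquad
Y\le34w^{16}D+8w^{24}H .
\end{equation}

The first bound turns \eqref{eq:Y} into $(\E Y)'\le-\E Y/20+C/m+2w^8\E H$. Applying \eqref{eq:gronwall} on $[t_0/2,t_0]$ gives
\[
\E Y(t_0)\le Ce^{-w/40}+C/m+2w^8(4pe^{-w/2}+\zeta)\le C/m .
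\]
Part (b) follows from \eqref{eq:tail} and three facts: $\int_{t_0}^{t_3}\E H\le m^{-2}$; $Y$ increases only in exchanges with a hub, by at most $\eta H$; and $\rho^2\le2H+2D/m$.

The second bound turns \eqref{eq:Y} into $(\E Y)'\le-\gamma\,\E Y+3w^8\E H$, with $\gamma=w^{-16}/68$. Applying \eqref{eq:gronwall} on $[t/2,t]$ and then \eqref{eq:tail} gives $\int_t^{t_3}\E D\le Ce^{-\gamma t/2}+C_w\zeta$. By Cauchy-Schwarz on intervals of unit length,
\[
\int_t^{t_3}(\E D)^{1/2}\le Cw^{16}e^{-\gamma t/4}+C_wt_3\sqrt\zeta .
\]
Taking $t=0$ completes (a). Taking $t=t_2$, for which $\gamma t_2=w/68$, proves (c).
\end{proof}

The next lemma is the central step of the construction.

\begin{lemma}\label{lem:pump}
The expected net mass that each gadget gives to hub 1 up to time $t_3$ is at least $10^{-3}$.
\end{lemma}
\begin{proof}
\emph{Step 1: five small quantities.} The \emph{traffic} of a node is the total amount moved by all the exchanges in which it takes part. Let $\delta=w^{-4}/100$ and define
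\begin{itemize}
\item $Q_1$: the total traffic of the relays before $t_1$;
\item $Q_2$: the total traffic of the scouts before $t_0$;
\item $Q_3$: the amount moved in $[t_0,t_1)$ by exchanges that centers initiate;
\item $Q_4$: the amount moved in $[t_0,t_1)$ from scouts to centers, by exchanges that a scout initiates and that leave the receiving star with mass above $\delta$;
\item $Q_5$: the maximum over $[t_0,t_1]$ of $\sum_{\text{scouts }u}|x_u|$.
\end{itemize}
We claim that each has expectation $O(w^{-1/2})$.

Suppose that $v$ exchanges with $v'$ and takes the new value $x_v^+$. Then $|x_v^+|\le(1-\eta)|x_v|+\eta|x_{v'}|$, so
\[
\eta|x_v-x_{v'}|\le|x_v|-|x_v^+|+2\eta|x_{v'}| .
\]
By telescoping, the traffic of $v$ is at most $|a_v|$ plus the sum of $2\eta|x_{v'}|$ over its exchanges. The partners of relays and scouts are centers and hubs. By \eqref{eq:centers}, $\sum_j|x_{c_j}|\le X/m+w^2\sqrt{D/m}$. Lemma~\ref{lem:energy} and Cauchy-Schwarz then give
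\[
\int_0^{t_0}\E\sum_j|x_{c_j}|=O(w^{-15/2}),\qquad
\int_0^{t_1}\E\sum_j|x_{c_j}|=O(w^{-5}).
\]
Exchanges between $c_j$ and its relays have $w^4+1$ possible initiators. Exchanges involving scouts have at most $2w^6$. Since $\E|a_v|\le2p$, Lemmas~\ref{lem:sums} and~\ref{lem:hubs} give
\[
\E Q_1=O(w^4w^{-5}+w^8\sqrt p)=O(w^{-1}),\qquad
\E Q_2=O(w^6w^{-15/2}+w^6\sqrt p)=O(w^{-3/2}).
\]
By Lemma~\ref{lem:energy}(b) and Cauchy-Schwarz,
\[
\E Q_3\le w^2\sqrt{Ct_1/m}=O(w^{-1/2}),\qquad
\E Q_5\le w^3\sqrt{C/m}=O(w^{-7}).
\]

For $Q_4$ we use the greedy choice. If scout $u$ picks a center with $x_{c_j}<x_u$, then $x_{c_j}\le x_1$, since otherwise hub 1 would be farther from $x_u$. Hence $M_j\le m\rho$ before the exchange, and $M_j\le m\rho+g_u$ after it. The exchange thus contributes at most $\eta g_u(m\rho+g_u)/\delta$ to $Q_4$. Therefore
\[
\E Q_4\le\frac1\delta\int_{t_0}^{t_1}\E\big(mw^3\rho\sqrt D+D\big)
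\le Cw^4\big(w^3m^{-1/2}+m^{-1}\big)=O(w^{-3}).
\]

\emph{Step 2: no star stays heavy.} If $M_j\ge1/2$ for some $j$, then $1/(2m)\le|x_{c_j}-x_1|+\rho\le2g_u+\rho$ for every scout $u$. Squaring and summing over the scouts gives
\[
\frac{w^6}{4m^2}\le8D+2w^6\rho^2 .
\]
The integral of the right-hand side over $[t_0,t_1)$ has expectation at most $C/m$. So the probability that $\max_jM_j\ge1/2$ throughout this interval is $O(m/(w^6t_1))=O(1/w)$.

\emph{Step 3: an outlier reaches hub 1.} With probability $w^{24}p(1-p)^{\nu-1}\ge0.0098$, the gadget has exactly one outlier and it lies in a small star $j_0$. By Steps 1 and 2 and Markov's inequality, the following three events occur together with probability at least $1/200$:
\begin{itemize}
\item there is such a single outlier;
\item $Q_1+\dots+Q_5\le0.01$;
\item $M_{j_0}(s)<1/2$ at some time $s\in[t_0,t_1)$.
\end{itemize}
Consider this case. Every star $j\ne j_0$ starts with negative mass, and each exchange that raises $(M_j-\delta)_+$ before $t_1$ is counted in one of $Q_1,\dots,Q_4$. Hence
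\[
\sum_{j\ne j_0}M_j(s)\le w^4\delta+0.01=0.02 .
\]
At time $s$ the scouts hold at most $Q_5$. The relays, which started negative, hold at most $Q_1$, and hub 2 has received at most $Q_1$ from the gadget. The initial mass of the gadget was $1-\nu p\ge0.98$. By conservation, it has given hub 1 at least $0.98-0.5-0.02-0.03>0.4$. The expected amount moved from the scouts to hub 1 before $t_2$ is therefore at least $0.4/200=0.002$.

\emph{Step 4: little comes back.} All values are at least $-p$, so an exchange moves at most $\eta(|x_1|+p)$ from hub 1 to a scout. Before $t_2$, the expected amount moved in this direction is at most
\[
(w^6+1)(pt_2+C\sqrt p)=O(1/w).
\]
Any exchange between the gadget and a hub moves at most $\eta\sqrt D$. By Lemma~\ref{lem:energy}(c), the expected amount moved by these exchanges in $[t_2,t_3)$ is at most $2w^8w^{-9}$. The expected net transfer is at least $0.002-O(1/w)\ge10^{-3}$.
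\end{proof}

It remains to show that the resulting imbalance lasts, and that SU-CD avoids it.

\begin{theorem}[\textit{\textbf{Slowdown of SGS-CD}}]\label{th:lower}
There are absolute constants $w,n_0,c_*,C_*>0$ such that the following holds for the two-point data above on $\mathcal G_{n,b}$. For all $n\ge n_0$, all integers $b\in[\sqrt n,n^{9/10}]$ and all $\eta\in(0,1/2]$,
\[
R_U(t)\le\frac{3\sigma^2}n\quad\text{for }t\ge C_*\log n,
\qquad\qquad
R_G(t)\ge\Big(\frac{b}{2000\,n}\Big)^2\quad\text{for }t\le c_*\frac nb .
\]
\end{theorem}
\begin{proof}
Fix $w$ as required by the lemmas. We first note that every vector $x$ satisfies
\begin{equation}\label{eq:global}
\norm x^2\le C_wD_U(x)+\tfrac54\big(n_1\mu_1^2+n_2\mu_2^2\big).
\end{equation}
Indeed, the large stars contribute at most $\sum_hn_h(v_h+\mu_h^2)$, and $\sum_hn_hv_h\le D_U$. Gadget nodes have degree at most $\nu$, so by \eqref{eq:poincare} the gadgets contribute at most $C_w(D_U+bH)$. Finally, $bH\le6\beta\sum_hn_h(v_h+\mu_h^2)$ and $\beta\to0$.

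Under SU-CD, $x(t)=Wa$ for a contraction $W$ that is independent of $a$. For any fixed unit vector $u$ we thus have $\E\ip{x(t)}u^2=\sigma^2\E\norm{W^Tu}^2\le\sigma^2$. In particular, $\E n_h\mu_h^2\le\sigma^2$. Now \eqref{eq:gronwall}, \eqref{eq:progress} and \eqref{eq:global} give
\[
\E\norm{x(t)}^2\le n\sigma^2e^{-c_wt}+\tfrac52\sigma^2,
\]
which proves the first claim.

Under SGS-CD, apply Lemma~\ref{lem:sums} with $y_i=\sqrt D$, together with Lemma~\ref{lem:energy}(a). The total amount exchanged between one gadget and the hubs up to time $t_3$ has $L^2$ norm at most $C_w$. Hence $\norm{n_h\mu_h(t)}_{L^2}\le\sqrt n+C_wb\le C_wb$ for $t\le t_3$. Using \eqref{eq:gronwall}, \eqref{eq:progress} and \eqref{eq:global} again,
\[
\int_{t_3}^\infty\E D_G\le\E\norm{x(t_3)}^2\le ne^{-c_wt_3}+C_wb^2/n\le C_wb^2/n .
\]

By Lemma~\ref{lem:pump}, $\E n_1\mu_1(t_3)\ge b/1000$. This mass changes only when a scout or hub 1 is activated, and there are at most $2bw^6$ such nodes. By Lemma~\ref{lem:sums} and Cauchy-Schwarz, its expected absolute change over $[t_3,t)$ is at most
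\[
\Big(2bw^6\,t\int_{t_3}^\infty\E D_G\Big)^{1/2}\le C_w\,b\sqrt{bt/n}.
\]
For a small enough $c_*$, this is at most $b/2000$ at time $t=c_*n/b$, which exceeds $t_3$ for large $n$. At that time $\E n_1\mu_1\ge b/2000$, so $\E\norm x^2\ge(b/2000)^2/n$. The risk is nonincreasing, so the bound also holds at all earlier times.
\end{proof}

\begin{remark}\label{rem:ratio}
Given $\kappa\ge3$, take $b=\lceil2000\sqrt{\kappa n}\,\rceil$. To reach risk $\kappa\sigma^2/n$, SU-CD needs $O(n\log n/\eta)$ iterations, while SGS-CD needs $\Omega(n^{3/2}/(\eta\sqrt\kappa))$. With $b=\lfloor n^{9/10}\rfloor$ instead, the expected dual suboptimality at time $C_*\log n$ is at most $\sigma^2$ for SU-CD and $\Omega(n^{4/5})$ for SGS-CD.
\end{remark}

\subsection{Upper bound: arbitrary graphs}

We now consider any connected graph and any distribution with $\E a_i=0$ and $|a_i|\le1$. The notation specific to $\mathcal G_{n,b}$ is no longer in force. Throughout this subsection we assume that
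\begin{equation}\label{eq:assumption}
R_U(T)\le\kappa\sigma^2/n\qquad\text{for some }T\ge1\text{ and }\kappa\ge1,
\end{equation}
and we set $r=\lceil2\kappa\rceil$. We will deduce that the graph has boundedly many essentially different bottlenecks, and then follow SGS-CD through them, from the fastest to the slowest.

Let $L_U$ be the symmetric matrix of the form $D_U$. Let $\mathcal U$ be the span of its eigenvectors with eigenvalue at most $1/(4T)$.

\begin{lemma}\label{lem:modes}
We have $\dim\mathcal U\le r$. Among any $r+1$ vectors with disjoint supports, at least one vector $\phi$ satisfies $\norm\phi^2\le8TD_U(\phi)$.
\end{lemma}
\begin{proof}
Under SU-CD, $x(T)=Wa$, where $W$ is independent of $a$ and $\E W=(I-\Delta L_U)^{T/\Delta}$. By \eqref{eq:assumption} and Jensen's inequality, $\kappa\ge\E\norm W_F^2\ge\norm{\E W}_F^2$. Each eigenvalue $\mu\le1/(4T)$ contributes $(1-\Delta\mu)^{2T/\Delta}\ge1/2$ to the last quantity. This proves the first claim.

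If $\phi_0,\dots,\phi_r$ have disjoint supports, then every edge meets at most two of the supports. Hence $D_U(\sum_lc_l\phi_l)\le2\sum_lc_l^2D_U(\phi_l)$. If the second claim failed, all Rayleigh quotients on a subspace of dimension $r+1$ would be below $1/(4T)$, contradicting the first claim.
\end{proof}

\begin{definition}[\textit{\textbf{Holding time}}]
For a nonempty set $S$ of nodes, let $\bar x_S$ be the average of $x$ over $S$, and let $u_S=\one_S/\sqrt{|S|}$. The holding time $\tau(S)\in[T,\infty]$ is defined by
\[
\frac{|S|}{\tau(S)}=\min_{\chi\in\R^n}\Big\{D_G(\chi)+\frac1T\norm{\chi-\one_S}^2\Big\}.
\]
It is infinite only when $S$ contains all the nodes.
\end{definition}

The next lemma limits how fast any selection rule can change the average over $S$. Its first step is a version of the union bound of \cite{gao}.

\begin{lemma}\label{lem:flux}
Let $W$ be the linear map of a sequence of exchanges in which each node is the initiator at most $s/\eta$ times, where $s\ge T$. If $x=x^{(1)}+x^{(2)}$, then
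\[
\big|\overline{(Wx)}_S-\bar x_S\big|\le\frac{8s}{\tau(S)}\,\lVert x^{(1)}\rVert_\infty+\frac{2\lVert x^{(2)}\rVert}{\sqrt{|S|}} .
\]
\end{lemma}
\begin{proof}
The matrix $W$ is doubly stochastic. So $Q(\phi)=\ip\phi{\phi-W\phi}$ is a quadratic form with $0\le Q(\phi)\le2\norm\phi^2$.

Apply the given exchanges to a vector $\chi$. On the edge of the $k$-th exchange, let $c_k$ be the difference of the original entries of $\chi$, and let $d_k$ be the difference of the current entries. Then
\[
Q(\chi)=\eta\sum_kc_kd_k,\qquad
\eta\sum_kd_k^2\le\norm\chi^2-\norm{W\chi}^2\le2Q(\chi).
\]
Cauchy-Schwarz gives $Q(\chi)\le2\eta\sum_kc_k^2\le2sD_G(\chi)$. With the minimizer $\chi$ in the definition of $\tau(S)$, we obtain
\[
Q(\one_S)\le2Q(\chi)+2Q(\one_S-\chi)\le4s|S|/\tau(S).
\]
The vector $v=W^T\one_S-\one_S$ is nonpositive on $S$, nonnegative elsewhere, and has sum zero. Thus $\norm v_1=2Q(\one_S)$. Also $\norm v\le2\sqrt{|S|}$. The result follows from $\ip{Wx-x}{\one_S}=\ip xv$.
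\end{proof}

Lemma~\ref{lem:flux} asks for an $\ell_\infty$ bound on most of the error. To obtain one we use potentials that discount small entries. For $q\ge1$ and a threshold $\vartheta>0$, let
\[
\omega(y)=\min\{1,|y|/\vartheta\}^q,\qquad h(y)=y\,\omega(y),\qquad
\Phi(y)=\int_0^{|y|}(|y|-z)\,\omega(z)^2\,dz .
\]
For $\vartheta=0$ we set $\omega\equiv1$. We apply $h$ entrywise to vectors and write $\Psi(x)=\sum_i\Phi(x_i)$. Since $\omega(cy)\le c^q\omega(y)$ for $c\ge1$,
\begin{equation}\label{eq:equiv}
\tfrac18\,4^{-q}\norm{h(x)}^2\le\Psi(x)\le\norm{h(x)}^2 .
\end{equation}

\begin{lemma}\label{lem:dissipation}
Under SGS-CD, $\Psi$ never increases. Its conditional expected decrease in one iteration is at least $c_q\Delta D_G(h(x))$, where $c_q>0$ depends only on $q$.
\end{lemma}
\begin{proof}
Let node $i$ pick $j$. Put $g=g_i(x)$, $y_0=\min\{x_i,x_j\}$ and $M=\max\{|x_i|,|x_j|\}\ge g/2$. The exchange lowers $\Psi$ by
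\[
\int_0^g\omega(y_0+z)^2\min\{z,\,g-z,\,\eta g\}\,dz .
\]
Consider the points of $[y_0,y_0+g]$ whose distance from the endpoint of modulus $M$ lies between $g/8$ and $g/4$. They have modulus at least $M/2$, and the minimum in the integrand is at least $\eta g/4$ there. So the decrease is at least $\eta g^2\omega(M/2)^2/32$.

Every neighbor of $i$ has a value of modulus at most $M+g\le3M$, and the derivative of $h$ is at most $(q+1)\omega$. Hence $g_i(h(x))\le(q+1)6^q\omega(M/2)\,g$. Averaging over $i$ gives the claim.
\end{proof}

We next show that $\Psi$ can decrease slowly only if $x$ has a large average on some set from a short deterministic list. The tent functions in the proof follow \cite{kllot}.

\begin{lemma}\label{lem:list}
There are constants $C_0,C_1,J_0$ depending only on $r$, and sets $S_1,\dots,S_J$ depending only on the graph, $T$ and $r$, with the following properties. We have $J\le J_0$, and the holding times $\tau_l=\tau(S_l)$ satisfy
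\[
\tau_0:=C_1T<\tau_1\le\dots\le\tau_J=\infty,\qquad\tau_{J-1}<\infty .
\]
For all $q$, $\vartheta$, $x\in\R^n$ and $0\le j<J$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\norm{h(x)}^2\le C_0\,\tau_j\,D_G(h(x))$;
\item[(ii)] $\norm{h(x)}^2\le648\,r\,|S_l|\,h(2\bar x_{S_l})^2$ for some $l>j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\delta=1/(100\sqrt r)$, $C_1=144/\delta^2$ and $C_0=729\,r(2r+2)^2$.

\emph{Step 1: the list.} Scan the sets with $\tau(S)>\tau_0$ in order of decreasing holding time. Keep $S$ if $\norm{u_S-u_{S'}}>\delta$ for all the sets $S'$ kept so far. Number the kept sets by increasing holding time. Then every scanned set $S$ has a kept set $S_l$ with
\begin{equation}\label{eq:net}
\tau_l\ge\tau(S),\qquad\norm{u_S-u_{S_l}}\le\delta .
\end{equation}
Any $\chi$ satisfies $\operatorname{dist}(\chi,\mathcal U)^2\le4TD_G(\chi)$. The definition of $\tau(S)$ therefore gives
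\[
\operatorname{dist}(u_S,\mathcal U)\le3\sqrt{T/\tau(S)}\le\delta/4 .
\]
The projections of the kept vectors are thus $\delta/2$-separated points in the unit ball of $\mathcal U$. Comparing volumes gives $J\le J_0:=(1+4/\delta)^r$.

\emph{Step 2: a heavy level.} Let $f=h(x)$ and suppose that (i) fails. For an open interval $I$, let $\phi_I$ be the vector with entries $\operatorname{dist}(f_i,\R\setminus I)$. For a family of disjoint intervals, these vectors have disjoint supports and $\sum_I|(\phi_I)_i-(\phi_I)_{i'}|\le|f_i-f_{i'}|$. Hence $\sum_ID_U(\phi_I)\le D_U(f)$.

The intervals $\pm(2^k,2^{k+2})$, $k\in\mathbb Z$, form two such families, according to the parity of $k$. Every $y\ne0$ lies in one of them at distance at least $|y|/3$ from both endpoints, so $\sum_I\norm{\phi_I}^2\ge\norm f^2/9$. By Lemma~\ref{lem:modes}, all but at most $2r$ of these intervals satisfy $\norm{\phi_I}^2\le8TD_U(\phi_I)$. Together those contribute at most $16TD_U(f)\le\norm f^2/18$. Some interval therefore has $\norm{\phi_I}^2\ge\norm f^2/(36r)$.

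Replacing $x$ by $-x$ if necessary, this interval is $(y,4y)$ with $y>0$. The entries of $\phi_I$ are at most $3y/2$, so
\begin{equation}\label{eq:heavy}
y^2\,|\{i:f_i>y\}|\ge\norm f^2/(81r).
\end{equation}

\emph{Step 3: a level set with a long holding time.} Split $(y/2,y)$ into $r+1$ intervals of length $\ell=y/(2r+2)$. By Lemma~\ref{lem:modes}, one of them, $I$, has $\norm{\phi_I}^2\le8TD_G(f)$. Let $\alpha$ be its midpoint and let $S=\{i:f_i>\alpha\}$. Let $\chi_i$ be $(f_i-\inf I)/\ell$ clipped to $[0,1]$. Then $|\chi-\one_S|=\phi_I/\ell$ entrywise, and $D_G(\chi)\le D_G(f)/\ell^2$. Thus
\[
|S|/\tau(S)\le9D_G(f)/\ell^2 .
\]
Together with \eqref{eq:heavy}, this gives
\[
\tau(S)\ge\frac{\norm f^2}{C_0D_G(f)}>\tau_j,\qquad\norm f^2\le324\,r\,\alpha^2|S| .
\]

\emph{Step 4: passing to the list.} Take $S_l$ as in \eqref{eq:net}. Then $l>j$, $|S_l\setminus S|\le\delta^2|S_l|$ and $|S\setminus S_l|\le\delta^2|S|$. In particular,
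\begin{equation}\label{eq:alpha}
\norm f^2\le648\,r\,\alpha^2|S_l| .
\end{equation}
Define $z>0$ by $h(z)=\alpha$. On $S$ we have $x_i>z$. At every node we have $|x_i|\le z(1+|f_i|/\alpha)$, because $\omega$ is nondecreasing on $[0,\infty)$. By Cauchy-Schwarz and \eqref{eq:alpha},
\[
\sum_{i\in S_l}x_i\ge z\Big(|S_l|-2|S_l\setminus S|-\sqrt{|S_l\setminus S|}\,\frac{\norm f}\alpha\Big)
\ge z|S_l|\big(1-2\delta^2-26\delta\sqrt r\big)\ge\frac{z|S_l|}2 .
\]
So $\alpha\le h(2\bar x_{S_l})$, and \eqref{eq:alpha} gives (ii).
\end{proof}

These three lemmas together bound the risk of SGS-CD.

\begin{theorem}[\textit{\textbf{Largest possible slowdown}}]\label{th:upper}
For every $\kappa\ge1$ and $\epsilon>0$ there is a constant $C=C(\kappa,\epsilon)$ with the following property. Consider any connected graph, any $\eta\in(0,1/2]$, and i.i.d.\ data with $\E a_i=0$, $|a_i|\le1$ and variance $\sigma^2>0$. If $R_U(T)\le\kappa\sigma^2/n$ for some $T\ge1$, then
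\[
R_G(t)\le C\Big(\frac1n+n^\epsilon\,\frac{T^2}{t^2}\Big)\qquad\text{for all }t>0 .
\]
In particular, $R_G(n^{1/2+\epsilon}T)\le2C/n$.
\end{theorem}
\begin{proof}
In this proof, constants depend only on $\kappa$ and $\epsilon$. Let $q=\max\{1,2J_0/\epsilon\}$ and $\Lambda=C_2\log n$, with $C_2$ large. Set $s_0=0$ and $s_{j+1}=s_j+\Lambda\tau_j$ for $0\le j<J$. We call $[s_j,s_{j+1}]$ \emph{window} $j$. Define deterministic thresholds by
\[
\vartheta_0=1,\qquad
\gamma_j=\frac{96\Lambda}{\tau_{j+1}}\sum_{i=0}^j\vartheta_i\tau_i,\qquad
\vartheta_{j+1}=4n^{1/(2q)}\gamma_j .
\]
Thus $\vartheta_J=0$. In window $j$ we use the functions $\omega,h,\Psi$ with threshold $\vartheta_{j+1}$. Let $Z=\big(1+\sum_l\ip a{u_{S_l}}^2\big)^{1/2}$. The sets $S_l$ are deterministic, so $\E Z^2\le1+J$.

\emph{A good event.} Consider the following two conditions, for every window $j$:
\begin{enumerate}
\item[(G1)] each node is activated at most $12\Lambda\tau_j/\eta$ times in the window;
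\item[(G2)] either $\Psi(x(s_{j+1}))\le1$, or alternative (i) of Lemma~\ref{lem:list} fails at some iterate of the window.
\end{enumerate}
The number of activations of a node is binomial with mean at most $2\Lambda\tau_j/\eta$. By Chernoff's bound, (G1) fails with probability at most $Jn2^{-\Lambda}$. As long as (i) holds, Lemma~\ref{lem:dissipation} and \eqref{eq:equiv} show that an iteration contracts $\Psi$, in conditional expectation, by the factor $1-c_q\Delta/(C_0\tau_j)$. Since $\Psi\le n$,
\[
\E\big[\Psi(x(s_{j+1}))\,\one\{\text{(i) holds throughout window }j\}\big]\le ne^{-c_q\Lambda/C_0}.
\]
By Markov's inequality and the choice of $C_2$, both conditions hold in all windows with probability at least $1-1/n$. We now work on this event.

\emph{Induction over the windows.} We claim that, for $0\le j\le J$,
\begin{equation}\label{eq:claim}
x(s_j)=x^{(1)}+x^{(2)}\quad\text{with}\quad\lVert x^{(1)}\rVert_\infty\le\vartheta_j,\quad\lVert x^{(2)}\rVert\le CZ .
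\end{equation}
The constant may grow with $j$, which is harmless because $j\le J_0$. For $j=0$, take $x^{(2)}=0$.

Assume \eqref{eq:claim} up to $j$, and let $x$ be an iterate of window $j$. Apply Lemma~\ref{lem:flux} to each earlier window and to the elapsed part of window $j$. By (G1), every $l>j$ satisfies
\[
|\bar x_{S_l}|\le\frac{CZ}{\sqrt{|S_l|}}+\gamma_j .
\]
If the first term is at least the second, then $|S_l|\,h(2\bar x_{S_l})^2\le CZ^2$, because $|h(y)|\le|y|$. Otherwise $|2\bar x_{S_l}|\le4\gamma_j$, so $\omega(2\bar x_{S_l})\le n^{-1/2}$. Since $|\bar x_{S_l}|\le1$, this gives $|S_l|\,h(2\bar x_{S_l})^2\le4$.

Consequently, at an iterate where (i) fails, alternative (ii) gives $\Psi\le CZ^2$. As $\Psi$ never increases, (G2) implies $\Psi(x(s_{j+1}))\le CZ^2$ in both of its cases. Let $x^{(2)}$ consist of the entries of $x(s_{j+1})$ whose modulus exceeds $\vartheta_{j+1}$. The map $h$ fixes these entries, so \eqref{eq:equiv} gives \eqref{eq:claim} for $j+1$.

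\emph{Conclusion.} The recursion for the thresholds gives
\[
\vartheta_j\tau_j\le\big(1+384\Lambda n^{1/(2q)}\big)^J\tau_0\qquad(j<J).
\]
If $s_j\le t<s_{j+1}$, then $t\le2J\Lambda\tau_j$. Hence
\[
\vartheta_j\le C\Lambda^{J+1}n^{\epsilon/4}\,T/t\le Cn^{\epsilon/2}\,T/t,
\]
and \eqref{eq:claim} yields
\[
\norm{x(t)}\le\norm{x(s_j)}\le CZ+Cn^{(1+\epsilon)/2}\,T/t .
\]
The bound on $\norm{x(t)}$ also holds for $t\ge s_J$, since $\vartheta_J=0$. Outside the good event we use $\norm{x(t)}^2\le n$. Squaring and taking expectations proves the theorem.
\end{proof}

\begin{remark}
On $\mathcal G_{n,b}$, Theorem~\ref{th:upper} applies with $\kappa=3$ and $T=C_*\log n$. At time $t=c_*n/b$, Theorem~\ref{th:lower} gives $R_G(t)=\Omega(1/t^2)$. The two bounds therefore agree up to a factor $n^\epsilon$, for any $\epsilon>0$, at all these horizons, which range from order $n^{1/10}$ to order $\sqrt n$. By Remark~\ref{rem:ratio}, the exponent $1/2$ in Theorem~\ref{th:upper} cannot be lowered, whatever the constant $C$.
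\end{remark}

\section{Discussion}

The advantage of SGS-CD over SU-CD established in \cite{pick} does not extend to the time needed to reach statistical accuracy. For scalar mean estimation with bounded i.i.d.\ data and target error of order $1/n$, the greedy rule can be slower by a factor $\Omega(\sqrt n/\log n)$. In the sense of Theorem~\ref{th:upper}, it is never slower by more than $n^{1/2+\epsilon}$. These comparisons count iterations only, so the loss comes on top of the cost of polling the neighbors.

If a time $T$ at which SU-CD is accurate enough is known, the loss is easy to avoid. One can run SU-CD until time $T$ and SGS-CD afterwards. Exchanges never increase the error, so this keeps the risk at most $R_U(T)$ and has the greedy linear rate from then on.

The results have several limitations. The constants in the construction are very large, so it establishes an asymptotic separation and makes no prediction for networks of practical size. It also uses strongly skewed data and two nodes of linear degree. We do not know whether the same exponent occurs for symmetric data or on graphs of bounded degree.

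The lower bound concerns a special case of smooth and strongly convex optimization, so it limits any guarantee for that class. The upper bound, however, uses the linearity of each exchange and is proved only for scalar averaging. It also loses a constant in the error that depends on $\kappa$ and $\epsilon$. Removing that loss and the factor $n^\epsilon$, and treating general i.i.d.\ local functions, remain open.

\end{document}
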